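# The graphs on which two-stage stochastic matching is easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask on which graphs the two-stage stochastic maximum-weight matching problem of Kong and Schaefer is tractable when the weights and the number $r$ of scenarios are part of the input. The answer is governed by the number $\kappa(G)$ of vertex sets that can remain as a connected component after the vertices of a matching are deleted. For every graph $G=(V,E)$ with $n$ vertices and at least one edge, and every $r\ge n^2$, the smallest extended formulation of the problem has between $\kappa(G)^{\gamma}/n$ and $(r+1)(|E|+1)\kappa(G)$ inequalities, where $\gamma>0$ is an absolute constant. The problem can be solved in time $\kappa(G)$ times a polynomial. Under a nonuniform, almost-everywhere form of the exponential time hypothesis, an arbitrary class of graphs admits a polynomial algorithm if and only if $\kappa$ is polynomially bounded on it. On a minor-closed class, the problem is polynomially solvable if some once-subdivided star is excluded, and $\mathcal{NP}$-hard otherwise.

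*Keywords:* Stochastic programming; Matching; Computational complexity; Extended formulations

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices. Each edge $e$ has a first-stage weight $c_e\ge0$ and a weight $d_e^s\ge0$ in each scenario $s=1,\dots,r$. The scenarios are listed explicitly, and scenario $s$ has probability $p_s$. Kong and Schaefer (2006) introduced the problem of choosing one matching now and extending it once the scenario is known:

$$
z^*=\max\ \sum_{e\in E}c_ex_e+\sum_{s=1}^r p_s\sum_{e\in E}d_e^sy_e^s \tag{1}
$$

subject to

$$
\sum_{e\in\delta(v)}(x_e+y_e^s)\le1\quad(v\in V,\ s=1,\dots,r),\qquad x,y^1,\dots,y^r\in\{0,1\}^E .
$$

They proved that (1) is $\mathcal{NP}$-hard, gave a factor $\frac12$ approximation algorithm, and closed by noting that the boundary between easy and hard stochastic combinatorial problems was not understood. We ask where this boundary lies for (1) as a function of the graph. On which graphs is (1) easy for all weights and all scenario lists?

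Escoffier et al. (2010) strengthened the hardness result, improved the approximation ratio, and identified some polynomially solvable cases, such as paths. Katriel et al. (2008) studied minimization versions. Feng et al. (2021) and Pollner et al. (2025) gave approximation algorithms for bipartite graphs in which one side arrives in two batches. We know of no earlier characterization of the tractable graph classes, even among trees.

Call a vertex set *residual* if it forms a component of $G-V(M)$ for some matching $M$, and let $\kappa(G)$ be the number of residual sets. A simple recursion solves (1) by visiting each residual set once. Our main result is that this recursion is optimal, up to a polynomial, on every graph. For linear programming formulations with $r\ge n^2$, this is unconditional. For running time, it rests on the form of the exponential time hypothesis stated in Section 4. The resulting classification covers all graph classes, with no closure assumption.

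Classifications of this kind were obtained for constraint satisfaction by Grohe (2007) and Marx (2010), where treewidth is the deciding parameter. Here treewidth does not decide, since there are hard classes of trees of maximum degree three.

Section 2 embeds binary quadratic optimization in any graph that contains a suitable spider. Section 3 gives the algorithm and proves the main structural theorem, that many residual sets force a spider of large weight. Section 4 derives the classification.

## 2. The complexity of two-stage stochastic matching on a given graph

**Definition 1.** A *spider* in $G$ consists of a nonempty set $Z$ inducing a connected subgraph, called the *body*, and zero or more vertex-disjoint subgraphs of $G-Z$, called *arms*. An arm of *order* $m\ge1$ has *marked edges* $e_1,\dots,e_m$ and *probes* $u_a\in e_a$. It is of one of two kinds.

1. A *star arm* is a star with $m$ leaves, each adjacent to $Z$. All its edges are marked, and its leaves are the probes.
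2. A *path arm* is a path $u_m,v_m,u_{m-1},v_{m-1},\dots,u_1,v_1$ with $u_m$ adjacent to $Z$. Its marked edges are $e_a=u_av_a$.

A spider with arms of orders $m_1,m_2,\dots$ has *weight* $\prod_i(m_i+1)$. Let $\sigma(G)$ be the largest weight of a spider in $G$.

An arm of order 1 is simply an edge with an end adjacent to the body. We write $S_k$ for the tree obtained by subdividing every edge of $K_{1,k}$ once.

**Theorem 1.** *Let $G$ contain a spider of weight $w$, let $r=n^2$, and let $p_s=1/r$. There are a nonnegative integer $N\ge\frac18\log_2(w/n^2)$ and feasible solutions $\xi^\alpha$ of* (1)*, indexed by $\alpha\in\{0,1\}^N$, with the following property. For every integer polynomial $f$ of degree at most two in $N$ variables, there are nonnegative weights $c,d$ and an integer $h$ such that*

$$
\xi^\alpha\text{ has value } f(\alpha)+h\ \text{ for all }\alpha,\qquad z^*=\max_\alpha f(\alpha)+h .
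$$

*Every feasible solution has an integer value. Given the spider and $f$, the weights and $h$ can be computed in polynomial time, and they are bounded by a polynomial in $n$ and the largest absolute coefficient of $f$.*

As in the reduction of Kong and Schaefer, the first stage chooses an assignment and each scenario tests one constraint. Here the tests must be routed through a graph that we cannot choose.

**Proof.** *Preparing the spider.* Take a spanning tree of $G[Z]$ and color it properly with two colors. Extend it to a tree $T$ by attaching each leaf of each star arm to $Z$ with one edge, and attaching each path arm to $Z$ with one edge at $u_m$. The *foot* of a probe is the vertex of $Z$ nearest to it in $T$.

Retain only the probes whose feet have one chosen color, together with their marked edges. A path arm is kept or discarded whole, while a star arm may lose leaves. Since $(m'+1)(m''+1)\ge m'+m''+1$, one of the colors leaves a spider of weight at least $\sqrt w$.

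Sort its arms so that $m_1\ge m_2\ge\cdots$. Pair arm $2j-1$ with arm $2j$, and discard an unpaired last arm. Put $b_j=\lfloor\log_2(m_{2j}+1)\rfloor$ and $q_j=2^{b_j}-1$. Shorten both arms of pair $j$ to order $q_j$, by deleting leaves of a star or the far end of a path, and renumber their marked edges. Since $m_1+1\le n$,

$$
N:=\sum_jb_j\ \ge\ \frac12\sum_j\log_2(m_{2j}+1)\ \ge\ \frac14\sum_{i\ge2}\log_2(m_i+1)\ \ge\ \frac18\log_2\frac{w}{n^2}.
$$

*Functions expressed by scenarios.* Let $M$ range over matchings of marked edges. For arm $i$, define the following.

- $x_{ia}$ indicates that its $a$th marked edge is in $M$.
- $t_i$ is the largest $a$ with $x_{ia}=1$, or $0$ if there is none.
- $\theta_{ia}$ indicates that $t_i\ge a$.
- $\psi_{ia}$ indicates that the path in $T$ from its $a$th probe to the foot of that probe meets $V(M)$.

On a path arm, $\psi_{ia}=\theta_{ia}$. On a star arm, $\psi_{ia}=x_{ia}$ and $\theta_{ia}=\sum_{b\ge a}\psi_{ib}$.

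For a path $P$ in $T$, let $\nu_P(M)$ be the size of a maximum matching of $P-V(M)$. A component with $\ell$ vertices contributes $\lfloor\ell/2\rfloor$ to this size. Call a function of $M$ *realizable* if it is an integer constant plus a nonnegative integer combination of the $x_{ia}$ and the $\nu_P$.

The function $1-x_{ia}$ equals $\nu_P$ for a single edge $P$. On a path arm, take the marked edge itself. On a star arm, take the edge from the probe to its foot. Hence every integer affine function of $x$ is realizable.

Now let $P$ join the $a$th probe of arm $i$ to the $b$th probe of another arm $i'$. The feet have the same color, so $P$ has an odd number $2\ell+1$ of vertices in $Z$. Its other vertices are its two ends and the ends of the marked edges lying entirely in $P$.

Let $g(M)$ count those marked edges that are not in $M$. This is an affine function of $x$. A component of $P-V(M)$ that avoids $Z$ consists of whole marked edges and at most one end of $P$. The component that meets $Z$ consists of the $2\ell+1$ body vertices, whole marked edges, and $2-\psi_{ia}-\psi_{i'b}$ ends of $P$. Therefore

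$$
\nu_P=g+\ell+\left\lfloor\frac{3-\psi_{ia}-\psi_{i'b}}2\right\rfloor=g+\ell+1-\psi_{ia}\psi_{i'b}. \tag{2}
$$

Thus $-\psi_{ia}\psi_{i'b}$ is realizable. Taking sums, so are $-\theta_{ia}\theta_{i'b}$ and $-t_it_{i'}$. The same count for the path from a probe to its foot gives $\nu_P=g+1-\psi_{ia}$, so $-\psi_{ia}$ is realizable as well.

*Two penalties.* Call $M$ *regular* if $x_{ia}=\psi_{ia}$ for all $i,a$. Each vector $t$ comes from exactly one regular matching. Since $x_{ia}\le\psi_{ia}$ always, the realizable function

$$
R_1=\sum_{i,a}(x_{ia}-\psi_{ia})
$$

is $0$ on regular matchings and at most $-1$ on the others.

Every integer function of a single $t_i$ is an integer affine function of the $\theta_{ia}$. On regular matchings it is therefore affine in $x$, and agrees with a realizable function. Expanding the squares, we find a realizable $R_2$ that agrees on regular matchings with

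$$
-\sum_j(t_{2j-1}+t_{2j}-q_j)^2 .
$$

Split $\alpha\in\{0,1\}^N$ into blocks of lengths $b_j$. Let $M_\alpha$ be the regular matching in which $t_{2j}$ has block $j$ as its binary expansion and $t_{2j-1}=q_j-t_{2j}$. These are exactly the regular matchings with $R_2=0$. On the other regular matchings, $R_2\le-1$.

*Encoding $f$.* Each bit of $\alpha$ is a function of one $t_{2j}$. Hence $f(\alpha)$ is a sum of integer functions of single variables $t_{2j}$ and integer multiples of products $\theta_{2j,a}\theta_{2j',b}$ with $j\ne j'$. Negative multiples are realizable. For positive multiples, use the identity

$$
\theta_{2j,a}\theta_{2j',b}=\theta_{2j',b}-\theta_{2j-1,\,q_j-a+1}\,\theta_{2j',b},
$$

which holds on every $M_\alpha$. We obtain a realizable $F_0$ with $F_0(M_\alpha)=f(\alpha)$.

Choose integers $K_2>2\max|F_0|$ and $K_1>2\max|F_0+K_2R_2|$, and put

$$
F=F_0+K_2R_2+K_1R_1 .
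$$

Then $F(M_\alpha)=f(\alpha)$, and $F$ attains its maximum at some $M_\alpha$. Suitable $K_1,K_2$ are obtained by summing absolute coefficients and using $\nu_P\le n$. There are polynomially many terms, so all coefficients satisfy the stated bound.

Write $F=-h+\sum_ec_ex_e+\sum_P\lambda_P\nu_P$, with $c_e=0$ on unmarked edges. The tree $T$ has at most $n^2$ paths. For each path $P$, create a scenario with weight $r\lambda_P$ on the edges of $P$ and weight zero elsewhere. Give any remaining scenarios zero weights. Every feasible solution then has an integer value.

With optimal recourse, a first-stage matching $M$ of marked edges has value $F(M)+h$. Unmarked edges can be dropped from the first stage without loss, so $z^*=\max_\alpha f(\alpha)+h$. Finally, let $\xi^\alpha$ consist of $M_\alpha$ and a fixed maximum matching of $P-V(M_\alpha)$ in the scenario of each path $P$. This solution does not depend on $f$. □

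### 2.1. Example of the reduction

On $S_k$, identity (2) is enough by itself. Let $o$ be the center and let $o,u_i,v_i$ be the $i$th leg. Given a graph $H$ on $\{1,\dots,k\}$ with $r\ge1$ edges, put $c_{u_iv_i}=1$. For each edge $ij$ of $H$, create a scenario of probability $1/r$ with weight $r$ on $ou_i$ and $ou_j$. All other weights are zero.

Choosing the edges $u_iv_i$ with $i\in I$ in the first stage gives value $|I|+r-|E(H[I])|$. Thus $z^*-r$ is the independence number of $H$, and (1) is $\mathcal{NP}$-hard on the trees $S_k$.

## 3. An exact algorithm

**Definition 2.** For $Y\subseteq V$, let $Q(Y)$ be the expected weight of a maximum-weight second-stage matching in $G[Y]$.

In the terminology of Kong and Schaefer, $Q(Y)$ is the expected value of the second-stage myopic solutions on $G[Y]$. The algorithm either postpones all of $Y$ to the second stage or commits to one edge. The same device of storing surviving components was used for the game Kayles by Bodlaender and Kratsch (2002).

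**Algorithm 1**

> INPUT: An instance of (1).
>
> Evaluate the following recursion on each component of $G$, storing every value computed:
> $$z(Y)=\max\Big\{Q(Y),\ \max_{uv\in E(G[Y])}\Big(c_{uv}+\sum_{Y'}z(Y')\Big)\Big\}.$$
> Here $Y'$ ranges over the components of $G[Y]-u-v$.
>
> OUTPUT: The sum of $z(Y)$ over the components $Y$ of $G$, and the solution obtained by following the maximizing choices.

**Theorem 2.** *Algorithm* 1 *solves* (1) *in time $\kappa(G)$ times a polynomial in the input size.*

**Proof.** The optimal value is additive over components. An optimal first-stage matching in $G[Y]$ is either empty or contains an edge $uv$. Induction on $|Y|$ therefore shows that $z(Y)$ is the optimal value on $G[Y]$.

If $Y$ is a component of $G-V(M)$, then each $Y'$ is a component of $G-V(M\cup\{uv\})$. Thus only residual sets are visited. Each requires $r$ maximum-weight matching computations (Edmonds, 1965) and polynomial additional work. □

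### 3.1. Every graph is a tight example

Theorem 1 measures hardness by $\sigma$, and Theorem 2 measures running time by $\kappa$. We now show that the two agree up to a polynomial.

**Theorem 3.** *There is an absolute constant $C\ge1$ such that every graph satisfies*

$$
\sigma(G)\le\kappa(G)\le n\,\sigma(G)^C .
$$

The proof removes a few vertices so that what remains consists of path-like pieces. This is in the spirit of the structure of graphs whose spanning trees have few leaves (Kleitman and West, 1991). We first need a lemma.

**Lemma 1.** *Let $G$ be connected, and suppose that no spider in $G$ has more than $k$ arms.*

(a) *If $A\neq\emptyset$, and a matching in $G-A$ has $t$ edges, each with an end adjacent to $A$, then $t\le k+2|A|$.*

(b) *$G$ has at most $k$ vertex-disjoint subgraphs isomorphic to $S_3$.*

**Proof.** (a) Join each of the $t$ edges to $A$ by one edge. With the vertices of $A$, this gives a forest with $|A|$ components. Repeatedly add a shortest path joining two different components. The interior of such a path avoids the current forest, so after $|A|-1$ steps we have a tree. Fewer than $2|A|$ of the original edges contain an end of an added path. The others are arms of a spider whose body is the rest of the tree.

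(b) Extend $t\ge1$ disjoint copies of $S_3$ to a spanning tree, and delete its leaves to obtain a tree $T'$. The $t$ centers have degree at least three in $T'$, so $T'$ has at least $t+2$ leaves. Each leaf of $T'$ is joined in the spanning tree to a deleted leaf. These edges are arms of a spider whose body consists of the nonleaves of $T'$. □

**Proof of Theorem 3.** For the lower bound, take a spider and choose at most one marked edge in each arm. If $e_a$ is chosen in an arm, the residual set containing the body omits $u_a$ and contains every $u_b$ with $b>a$. If no edge is chosen, it contains all probes of that arm. Different choices therefore give different residual sets.

For the upper bound, fix a vertex $\rho$. It suffices to show that at most $\sigma^{O(1)}$ residual sets contain $\rho$, where $\sigma=\sigma(G)$ and all implied constants are absolute. We may assume that $G$ is connected. Let $k$ be the largest number of arms of a spider, so that $2^k\le\sigma$.

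For each residual set $D\ni\rho$, fix an inclusion-minimal matching $M_D$ such that $D$ is a component of $G-V(M_D)$. Every edge of $M_D$ has an end adjacent to $D$. These edges are arms for the body $D$, so $|M_D|\le k$. If $k=0$, then $D=V$, so assume $k\ge1$.

For $ab\in M_D$, fix a path $W_{ab}$ from $\rho$ whose last two vertices are $a$ and $b$, in some order, and whose other vertices lie in $D$.

*Step 1: Spines.* Let $L$ consist of $\rho$ and the vertices of a maximal family of disjoint copies of $S_3$. By Lemma 1(b), $|L|\le8k$, and $G-L$ has no subgraph $S_3$. In each component of $G-L$ that has an edge, fix a longest path $g_1,\dots,g_\ell$, called its *spine*. Call $g_3,\dots,g_{\ell-2}$ *inner*. We have two facts.

(i) *Every edge of $G-L$ has an end on a spine.*

Otherwise, some edge $uv$ of $G-L$ avoids the spine of its component and has $u$ adjacent to a spine vertex $g_i$. If $g_i$ is inner, it is the center of a copy of $S_3$. If it is not, the component has a longer path.

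(ii) *Let $g_i$ be inner. If $g_j$ is adjacent to $g_i$, then $|i-j|\le3$. If they have a common neighbor in $G-L$ off the spine, then $|i-j|\le2$.*

Otherwise $g_i$ is the center of a copy of $S_3$ with two legs along the spine. In the first case, the third leg is $g_j$ followed by the next spine vertex toward $g_i$. In the second case, it is the common neighbor followed by $g_j$.

By (ii), each vertex of $G-L$ is equal or adjacent to at most seven inner vertices.

*Step 2: Threads.* Call an inner vertex *plain* if its distance from $L$ in $G$ is at least three. A *thread* is a maximal subpath of a spine consisting of plain vertices.

Among the edges of $G-L$ with an end adjacent to $L$, choose a maximal matching $R$. Lemma 1(a) gives $|R|\le17k$. Every component with a spine contains an edge of $R$, so there are at most $17k$ spines.

An inner vertex that is not plain lies on an edge of $G-L$ with an end adjacent to $L$. By maximality, it is equal or adjacent to a vertex of $V(R)$. Hence there are $O(k)$ spine vertices that are not plain, and consequently $O(k)$ threads.

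The following property of threads will be used twice.

(iii) *Let $W$ be a path from $\rho$, and let $uv$ be an edge vertex-disjoint from $W$, with $u$ in a thread $J$. Walk from $u$ along $J$ in either direction. The first vertex of $W$ encountered, if there is one, is among the last two vertices of $W$.*

Suppose that the first vertex $w$ encountered has two successors on $W$. It also has two predecessors, since $\rho\in L$ and $w$ is plain. These give two legs at $w$. The last two vertices of the walk before $w$ give a third leg. If the walk has only one step, use $u,v$ instead. All these vertices are within distance two of $w$, and so avoid $L$. This is a copy of $S_3$ in $G-L$, a contradiction.

*Step 3: Each thread contains at most twelve vertices of $V(M_D)$.* Suppose that a thread $J$ contains at least thirteen. Let $a$ be the seventh along $J$, and let $b$ be its partner in $M_D$. Let $J_0$ be the shortest subpath of $J$ containing $\{a,b\}\cap J$.

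By (ii), $J_0$ has at most four vertices. Thus $J$ has at least three vertices of $V(M_D)$ on each side of $J_0$, and their matching edges are disjoint from $W_{ab}$. Apply (iii), in both directions, from one such vertex on each side. It follows that $W_{ab}\cap J\subseteq J_0$.

Let $w$ be the first vertex of $W_{ab}$ in $J$. Its two predecessors avoid $L$. By (i) and (ii), one of them lies on the spine within three positions of $w$. Since $J$ extends at least three positions beyond $J_0$ on each side, that predecessor lies in $J$. This contradicts the choice of $w$.

*Step 4: The threads met by $M_D$ give path arms.* Call a thread *active* if it meets $V(M_D)$. There are at most $2k$ active threads. Writing $|J|$ for the number of vertices of $J$, we claim that

$$
\prod_{J\text{ active}}(|J|+1)\le4^{2k}\sigma^2\le\sigma^6. \tag{3}
$$

Number the threads consecutively along each spine. Let $\mathcal J$ consist of the active threads that have at least four vertices and whose numbers have one fixed parity. Two such threads on one spine are at least four positions apart. By (ii), no edge joins two members of $\mathcal J$.

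Take $J\in\mathcal J$ and $ab\in M_D$ with $a\in J$. Follow $W_{ab}$ until it first meets $J$, and then take two more steps along $J$. This is possible in at least one direction. Call the resulting path $W$.

Let $J'\ne J$ belong to $\mathcal J$, and take $uv\in M_D$ with $u\in J'$. The edge $uv$ avoids $J$, so it differs from $ab$. It therefore avoids $D\cup\{a,b\}\cup J$, which contains $W$. The last two vertices of $W$ lie in $J$, so (iii) shows that $W$ does not meet $J'$.

Let $Z$ be the component containing $\rho$ after all threads in $\mathcal J$ are deleted. We have shown that each $J\in\mathcal J$ has a vertex adjacent to $Z$. The longer part of $J$ starting at that vertex has at least $(|J|+1)/2$ vertices. It contains a path arm of some order $m$ with $m+1\ge(|J|+1)/4$. Hence

$$
\prod_{J\in\mathcal J}\frac{|J|+1}{4}\le\sigma .
$$

Multiply these inequalities for the two parities. Threads with at most three vertices have $(|J|+1)/4\le1$, so (3) follows.

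*Step 5: Counting on a vertex cover.* Let $U$ be the union of $L$ and the spines. By (i), $U$ is a vertex cover of $G$. Put $A_D=V(M_D)\cap U$.

The set $A_D$ is determined by its vertices outside the threads, the set of active threads, and at most twelve vertices in each active thread. The first two items have $2^{O(k)}$ possibilities. By (3), the third has at most $\sigma^{72}$ possibilities for each set of active threads that occurs.

The graph $G[U\setminus A_D]$ has at most $|L|+17k+|A_D|=O(k)$ components, and $D\cap U$ is a union of some of them. Thus there are at most $\sigma^{O(1)}$ pairs $(A_D,D\cap U)$.

*Step 6: The remaining choices give star arms.* Fix a pair $(A,Y)$ that occurs in Step 5. Let $X$ be the set of vertices outside $U$ that are adjacent to $Y$. Since $V\setminus U$ is independent and $\rho\in Y$, every $D$ with this pair satisfies

$$
D=Y\cup(X\setminus B_D),\qquad B_D=X\cap V(M_D).
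$$

Moreover, $M_D$ matches $B_D$ into $A$. It remains to count the sets $B_D$, and we may assume $A\neq\emptyset$.

Take one residual set with this pair, and a spanning tree of it rooted at $\rho$. Delete the leaves outside $U$, and call the remaining vertex set $Z$. It is connected, contains $Y$, and avoids $A$.

Every vertex of $Z\setminus U$ has a child in $Y$. Choosing one child for each gives disjoint edges outside $A$. By Lemma 1(a), at most $k+2|A|\le5k$ vertices of $Z\setminus U$ are adjacent to $A$. So, as $D$ varies, $B_D\cap Z$ has at most $2^{5k}$ possibilities.

Let $X'$ be the set of vertices in $X\setminus Z$ that are adjacent to $A$. Assign each $v\in X'$ to a neighbor $a(v)\in A$ so as to minimize $\sum_am_a^2$, where $m_a$ is the number of vertices assigned to $a$. This is an optimal semi-matching in the sense of Harvey et al. (2006). Reassigning one vertex cannot lower the sum, so

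$$
m_{a(v)}\le m_a+1\qquad\text{whenever }a\in A\text{ is adjacent to }v\in X'. \tag{4}
$$

The nonempty stars of this assignment are arms for the body $Z$. Hence $\prod_{a\in A}(m_a+1)\le\sigma$.

Put $\omega_v=1/m_{a(v)}$, so that $\sum_{v\in X'}\omega_v\le|A|\le2k$. If $B\subseteq X'$ can be matched into $A$, then (4) gives $\prod_{v\in B}\omega_v\ge1/\sigma$. On the other hand,

$$
\sum_{B\subseteq X'}\prod_{v\in B}\omega_v=\prod_{v\in X'}(1+\omega_v)\le e^{2k}.
$$

Thus $B_D\setminus Z$ has at most $e^{2k}\sigma$ possibilities. Together with Step 5 and $2^k\le\sigma$, this shows that at most $\sigma^{O(1)}$ residual sets contain $\rho$. □

## 4. Classification results

Put $\gamma=1/(16C)$. Apply Theorem 1 to a spider of maximum weight. By Theorem 3, the number $N$ of embedded variables satisfies

$$
2^{N/2}\ \ge\ \big(\sigma(G)/n^2\big)^{1/16}\ \ge\ \kappa(G)^\gamma/n. \tag{5}
$$

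### 4.1. Linear programming formulations

Let $P(G,r)$ be the convex hull of the feasible solutions of (1). Its *extension complexity* $\operatorname{xc}P(G,r)$ is the least number of inequalities describing a polyhedron that projects linearly onto it. Equations are not counted.

**Theorem 4.** *For every graph $G$ with at least one edge and every $r\ge n^2$,*

$$
\kappa(G)^\gamma/n\ \le\ \operatorname{xc}P(G,r)\ \le\ (r+1)(|E|+1)\,\kappa(G).
$$

*The upper bound holds for all $r\ge1$.*

We use two published facts. First, the extension complexity of a polytope of positive dimension is at least the nonnegative rank of any matrix of slacks of valid inequalities at points of the polytope (Yannakakis, 1991; Fiorini et al., 2015). Second, the matrix with entries $(1-\alpha^{\mathsf T}\beta)^2$, for $\alpha,\beta\in\{0,1\}^N$, has nonnegative rank at least $(3/2)^N$ (Kaibel and Weltge, 2015). The upper bound follows the method of Martin et al. (1990).

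**Proof.** For each $\beta$, apply Theorem 1 to $f(\alpha)=-(1-\alpha^{\mathsf T}\beta)^2$. The inequality stating that the resulting objective is at most $h$ is valid for $P(G,n^2)$. Its slack at $\xi^\alpha$ is $(1-\alpha^{\mathsf T}\beta)^2$, and the points $\xi^\alpha$ do not depend on $\beta$. Since $P(G,r)$ projects onto $P(G,n^2)$, the two facts and (5) give the lower bound.

For the upper bound, create a state $(Y,s)$ for each residual set $Y$ and each $s\in\{0,\dots,r\}$. The following moves are available at $(Y,s)$.

1. Choose an edge $uv$ of $G[Y]$. The successors are the states $(Y',s)$ for the components $Y'$ of $G[Y]-u-v$.
2. Stop. If $s=0$, the successors are $(Y,1),\dots,(Y,r)$. Otherwise there are none.

The successor relation is acyclic. Call $(Y,0)$ initial if $Y$ is a component of $G$.

Introduce a nonnegative variable for each move. At each state, require the variables of its moves to sum to the total of the variables of moves having that state as a successor, plus one if the state is initial. Let $x_e$ be the sum of the variables of moves choosing $e$ at states $(Y,0)$. Define $y_e^s$ likewise at states $(Y,s)$. This system has at most $(r+1)(|E|+1)\kappa(G)$ inequalities.

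Every feasible solution of (1) arises from a solution of the system by choosing its edges one at a time. Conversely, take any solution of the system and start at all initial states. At each state reached, choose a move with probability proportional to its variable, and continue at all its successors. Every outcome is feasible for (1). By induction along the acyclic order, the expected number of uses of each move equals its variable. Hence the projected point lies in $P(G,r)$. □

### 4.2. Running time

An arbitrary graph class may be undecidable, and the sizes of its members may be far apart. We therefore use the following nonuniform, almost-everywhere form of the exponential time hypothesis of Impagliazzo et al. (2001).

**Hypothesis H.** There is an $\varepsilon>0$ such that, for all sufficiently large $N$, every Boolean circuit computing the independence number of $N$-vertex graphs has at least $2^{\varepsilon N}$ gates.

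An algorithm for a class $\mathcal G$ need only work on instances whose graph is in $\mathcal G$. Running time is measured on a Turing machine.

**Theorem 5.** *For any class $\mathcal G$ of graphs, the following are equivalent.*

(a) *There is a constant $b$ such that $\kappa(G)\le n^b$ for all $G\in\mathcal G$.*

(b) *For $G\in\mathcal G$, $\operatorname{xc}P(G,r)$ is bounded by a polynomial in $n$ and $r$.*

*They imply the following statements, and under Hypothesis* H *they are equivalent to each of them.*

(c) *Problem* (1) *is solvable in polynomial time on $\mathcal G$.*

(d) *Problem* (1) *has a fully polynomial-time approximation scheme on $\mathcal G$.*

*Under Hypothesis* H *there is also a constant $\eta>0$ such that no class violating* (a) *admits an exact algorithm with running time $\kappa(G)^\eta$ times a polynomial in the input size.*

**Proof.** Theorem 4 gives the equivalence of (a) and (b). Theorem 2 shows that (a) implies (c), which implies (d).

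Assume Hypothesis H and suppose that (a) fails. Then $\mathcal G$ contains a sequence of graphs with $\log\kappa(G)/\log n\to\infty$. By (5), $N\to\infty$ along this sequence.

The independence number of a graph $H$ on $\{1,\dots,N\}$ is the maximum over $\{0,1\}^N$ of

$$
f(\alpha)=\sum_j\alpha_j-\sum_{ij\in E(H)}\alpha_i\alpha_j .
$$

Theorem 1 turns $f$ into an instance on $G$ of size polynomial in $n$. Its objective values are polynomially bounded integers, so a fully polynomial-time approximation scheme would solve it exactly in polynomial time.

It therefore suffices to rule out time $\kappa(G)^\eta n^{O(1)}$ on these instances, where $\eta=\varepsilon\gamma/2$. Suppose that such an algorithm exists. Hardwire $G$ and a spider of maximum weight, and simulate the reduction and the algorithm by a circuit with quadratic overhead. This circuit computes the independence number of $N$-vertex graphs with $\kappa(G)^{\varepsilon\gamma}n^{O(1)}$ gates. Hypothesis H and (5) require at least

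$$
2^{\varepsilon N}\ge\kappa(G)^{2\varepsilon\gamma}n^{-2\varepsilon}
$$

gates. These bounds are incompatible when $\log\kappa(G)/\log n\to\infty$. □

For minor-closed classes, the classification can be stated without Hypothesis H.

**Corollary 1.** *Let $\mathcal G$ be minor-closed. If some $S_k$ is not in $\mathcal G$, then* (1) *is polynomially solvable on $\mathcal G$. Otherwise it is $\mathcal{NP}$-hard on $\mathcal G$.*

**Proof.** Contracting the body of a spider with $k$ arms produces a graph containing $S_k$. If $S_k\notin\mathcal G$, every matching $M_D$ in the proof of Theorem 3 therefore has fewer than $k$ edges. A residual set $D$ is determined by $M_D$ and one vertex of $D$, so $\kappa(G)\le n(|E|+1)^{k-1}$ and Theorem 2 applies. The other case is Section 2.1. □

For general classes the boundary is finer. Attach pendant paths with two vertices at $k$ distinct vertices of a base path. The resulting tree has maximum degree three. A residual set either lies in one pendant path or consists of a subpath of the base and some whole pendant paths. Hence $2^k\le\kappa\le n^22^k$. Under Hypothesis H, a class of these trees is polynomially solvable exactly when $k=O(\log n)$.

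In contrast, a subdivided star with $k$ legs of equal length $\ell\ge2$ has $\kappa\ge(\lfloor\ell/2\rfloor+1)^k$ and $n=k\ell+1$. Under the same hypothesis, a class of these trees is polynomially solvable exactly when $k$ is bounded.

## 5. Conclusions

When the number of scenarios is unrestricted, the difficulty of two-stage stochastic matching on a graph is determined, up to a polynomial, by how many different connected pieces the first stage can leave behind. This holds unconditionally for extended formulations, and under Hypothesis H for algorithms.

We have not tried to optimize the exponent $\gamma$. Our lower bounds use up to $n^2$ scenarios and concern exact or nearly exact solution. They do not classify the graphs that are easy for a fixed number of scenarios, or those that admit a polynomial-time approximation scheme.

## References

Bodlaender, H.L., Kratsch, D., 2002. Kayles and nimbers. Journal of Algorithms 43, 106–119.

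Edmonds, J., 1965. Maximum matching and a polyhedron with 0,1-vertices. Journal of Research of the National Bureau of Standards 69B, 125–130.

Escoffier, B., Gourvès, L., Monnot, J., Spanjaard, O., 2010. Two-stage stochastic matching and spanning tree problems: Polynomial instances and approximation. European Journal of Operational Research 205, 19–30.

Feng, Y., Niazadeh, R., Saberi, A., 2021. Two-stage stochastic matching with application to ride hailing. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R., 2015. Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM 62 (2), Article 17.

Grohe, M., 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. Journal of the ACM 54 (1), Article 1.

Harvey, N.J.A., Ladner, R.E., Lovász, L., Tamir, T., 2006. Semi-matchings for bipartite graphs and load balancing. Journal of Algorithms 59, 53–78.

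Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530.

Kaibel, V., Weltge, S., 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete & Computational Geometry 53, 397–401.

Katriel, I., Kenyon-Mathieu, C., Upfal, E., 2008. Commitment under uncertainty: Two-stage stochastic matching problems. Theoretical Computer Science 408, 213–223.

Kleitman, D.J., West, D.B., 1991. Spanning trees with many leaves. SIAM Journal on Discrete Mathematics 4, 99–106.

Kong, N., Schaefer, A.J., 2006. A factor 1/2 approximation algorithm for two-stage stochastic matching problems. European Journal of Operational Research 172, 740–746.

Martin, R.K., Rardin, R.L., Campbell, B.A., 1990. Polyhedral characterization of discrete dynamic programming. Operations Research 38, 127–138.

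Marx, D., 2010. Can you beat treewidth? Theory of Computing 6, 85–112.

Pollner, T., Saberi, A., Wikum, A., 2025. Optimal rounding for two-stage bipartite matching. arXiv:2510.20153.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43, 441–466.
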